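# De Rham compatible ReLU networks without step activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** On arbitrary regular simplicial partitions $\mathcal T$ of a polytopal Lipschitz domain in $\mathbb R^n$, we show that neural network (NN) emulations of Nédélec and Raviart–Thomas elements do not need step activations. First, one fixed first order differential operator maps the set of ReLU NNs *onto* the union, over all partitions, of the spaces of Whitney forms. Second, every conforming piecewise affine field differs from a continuous ReLU NN by an exact form of arbitrarily small norm, so that its curl or divergence is reproduced without error. In both cases two hidden layers and $O(|\mathcal T|)$ weights suffice, with a constant depending only on $n$. Consequently, the limits in $H(\operatorname{curl})$ and $H(\operatorname{div})$ of ReLU NNs of bounded size are precisely the piecewise affine edge and face element fields. We obtain spectrally correct, continuous piecewise linear trial spaces for Maxwell's equations in nonconvex polyhedra, and a regular decomposition of edge elements without remainder term. The emulation results extend to all polynomial degrees.

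## 1 Introduction

Neural networks serve as trial functions in Ritz and least squares methods for partial differential equations. In electromagnetism, the standard trial spaces are the finite element (FE) spaces of the discrete de Rham complex, whose members jump across element interfaces. A network with rectified linear units (ReLU) is continuous. Longo, Opschoor, Disch, Schwab and Zech [18] therefore added binary step units (BiSU), and obtained exact emulations of these spaces.

Their networks multiply affine fields by indicator functions of elements. Conformity thus depends on exact relations between hidden weights, and is in general lost when these weights change. Replacing the steps by steep ramps restores continuity, but does not control the curl or divergence in the transition layers.

We ask whether the discontinuous de Rham elements can be obtained from pure ReLU networks of the same order of size. We show that they can, both as derivatives and as limits in the graph norm.

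### 1.1 Previous work

ReLU emulations of continuous piecewise linear (CPwL) FE functions were given in [12, 18]. Zanotti [21] obtained two hidden layers and linear size in the plane. Hu and Xu [15, Proposition 4.4] treat Lagrange elements of all degrees with three hidden layers, with a size constant depending on the number of elements at a vertex. For Nédélec and Raviart–Thomas elements, Hu, Jin and Xu [14] reduced the four hidden layers of [18] to two, still using step activations. Jin [17] represents discontinuous piecewise affine functions by ReLU NNs away from a thin neighbourhood of the interfaces. Sets of NNs of fixed size are known not to be closed in $L^2$ [19].

Another approach applies differential operators to networks. It yields divergence-free fields [20], exact complexes of shallow networks [16], and the classes of Zhang [22], which are conforming for all weights. For the three-dimensional class $\operatorname{grad}\phi+z$, no correspondence with Nédélec spaces is claimed there [22, Remark 5.13].

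In the FE literature, Christiansen and Hu [8] use special subdivisions of the elements to construct continuous forms whose derivatives are Whitney forms. Lagrange elements approximate the Maxwell spectrum correctly on Powell–Sabin splits in degree one [5] and, in three dimensions, on Worsey–Farin splits in degree at least two [4].

### 1.2 Contributions

For edge elements in $\mathbb R^3$ our main results read as follows.

1. For any ReLU NN $(z,y):\mathbb R^3\to\mathbb R^3\times\mathbb R$, the field
$$2z+\operatorname{grad}(y-x\cdot z)$$
is a lowest order Nédélec field on some partition. Conversely, every such Nédélec field on any partition $\mathcal T$ is obtained exactly from a NN with two hidden layers and size $O(|\mathcal T|)$ (Theorem 4.1).
2. For every piecewise affine Nédélec field $u$ on $\mathcal T$ and every $\varepsilon>0$, a NN $z$ with the same depth and size bounds satisfies $\operatorname{curl}z=\operatorname{curl}u$ and $\|u-z\|_{L^2}\le\varepsilon\|u\|_{L^2}$ (Theorem 4.2). The size bound is independent of $\varepsilon$ and of the shape of the elements. No other fields are $H(\operatorname{curl})$-limits of NNs of bounded size (Corollary 4.3).

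Here the depth and the order of the size are optimal (Proposition 4.4). Both results hold for every dimension and form degree, on domains of any topology. To our knowledge they are new already for edge elements in $\mathbb R^3$.

The region under the graph of a hat function is a union of simplices with vertical walls. A shape function is the fibre integral of a form on this region, and the walls cause its jumps. Moving the foot of the common vertical edge tilts the walls and leaves the roof in place. The fibre integral becomes continuous, and by Stokes' theorem its exterior derivative does not change.

The resulting scalar building blocks are linear simplex splines with knots pulled apart, as in Dahmen, Micchelli and Seidel [11]. Calegari [7] used such functions to represent scalar CPwL functions by ReLU NNs. An auxiliary star point near a vertex appears in [18, Section 4.2]. What we add are the identities of Section 3, which link these functions to the de Rham elements on the *unperturbed* partition.

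### 1.3 Layout

Section 2 collects the required facts on NNs. Section 3 treats shape functions, and Section 4 contains the main results. Section 5 gives two applications, and Section 6 covers higher order elements. A geometric lemma is proved in the appendix.

### 1.4 Notation and finite element spaces

#### 1.4.1 Meshes

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polytopal domain which is locally the region above a Lipschitz graph. Let $\mathcal T$ be a regular partition of $\overline\Omega$ into closed $n$-simplices: two elements are disjoint or meet in a common subsimplex.

For a subsimplex $\sigma$, let $V(\sigma)$ be its vertex set and $\omega(\sigma)=\bigcup_{T\supset\sigma}T$ its patch. We call $\sigma$ *interior* if $\sigma\not\subset\partial\Omega$. The hat function of a vertex $q$ is $\lambda_q$, and $\lambda_q^T$ is the affine extension of $\lambda_q|_T$ to $\mathbb R^n$.

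Let $h$ be the largest element diameter, and $C_{\mathcal T}$ the ratio of $h$ to the smallest inradius. A bound on $C_{\mathcal T}$ is needed only in Section 5.2. We write $C_n$ for constants depending only on $n$, and $\|\cdot\|$ for the $L^2(\Omega)$ norm.

#### 1.4.2 De Rham complex

For $0\le k\le n$, let $H\Lambda^k$ be the space of $k$-forms $u$ on $\Omega$ with $u,du\in L^2$, equipped with the graph norm. For $n=3$ these are $H^1$, $H(\operatorname{curl})$, $H(\operatorname{div})$ and $L^2$. Forms on $\Omega$ of degree $-1$ or $n+1$ are zero.

Contraction with a vector field $v$ is denoted by $\iota_v$. We put $\kappa=\iota_x$ and $\kappa_a=\iota_{x-a}$. If the coefficients of a $k$-form $v$ are homogeneous polynomials of degree $r$, then [1, Section 3.2]
$$(d\kappa+\kappa d)v=(r+k)v.\tag{1.1}$$

#### 1.4.3 First order finite element spaces

Let $X^k(\mathcal T)\subset H\Lambda^k$ consist of the elementwise affine forms. The subspace $W^k(\mathcal T)$ of *Whitney forms* consists of those which equal $\alpha+\kappa\beta$ on each element, with constant forms $\alpha,\beta$.

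For $n=3$, the spaces $W^0,\dots,W^3$ are the Courant, Nédélec, Raviart–Thomas and piecewise constant spaces of [18]. The spaces $X^1$ and $X^2$ are the Nédélec space of the second kind and the Brezzi–Douglas–Marini space.

For a $k$-subsimplex $\sigma$ with vertices $p=q_0,q_1,\dots,q_k$, put
$$w_{\sigma,p}=\lambda_p\,d\lambda_{q_1}\wedge\dots\wedge d\lambda_{q_k},\qquad 
\phi_\sigma=\sum_{i=0}^k(-1)^i\lambda_{q_i}\bigwedge_{j\ne i}d\lambda_{q_j}.\tag{1.2}$$
The $w_{\sigma,p}$, one for each pair $(\sigma,p)$, are a basis of $X^k(\mathcal T)$. The $\phi_\sigma$, one for each $\sigma$, are a basis of $W^k(\mathcal T)$. Those with interior $\sigma$ are bases of the subspaces $X_0^k(\mathcal T)$ and $W_0^k(\mathcal T)$ with vanishing tangential trace [2].

## 2 Neural networks

### 2.1 Feedforward NNs

We use the conventions of [18]. A ReLU NN of *depth* $L$ is a composition of $L$ affine maps, with $\rho(s)=\max\{0,s\}$ applied componentwise in between. Depth 3 thus means two hidden layers. The *size* is the number of nonzero weights and biases. A NN *realizes* a form, or a pair of forms, if its outputs are their Cartesian coefficients.

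A linear combination of $N$ scalar NNs of depth 3 and size at most $C_n$, with constant forms as coefficients, has depth 3 and size at most $C_nN$. The coefficients enter only the output layer.

The maximum of $m$ numbers is realized by a ReLU NN of depth 3 [6, Theorem 1]. We use this only for $m\le n+1$. For $n\le3$ it follows by applying $\max\{s,t\}=t+\rho(s-t)$ in two rounds.

### 2.2 Expression of linear simplex splines

Let $\Sigma\subset\mathbb R\times\mathbb R^n$ be an $(n+1)$-simplex with no facet parallel to the first coordinate axis. Then
$$\Sigma=\Big\{(t,x):\max_{i\in I_-}\ell_i(x)\le t\le\min_{i\in I_+}\ell_i(x)\Big\},$$
with affine functions $\ell_i$ and disjoint nonempty index sets satisfying $|I_-|+|I_+|=n+2$. Put
$$t_\Sigma=\max_{i\in I_-}\ell_i,\qquad B_\Sigma=\rho\Big(\min_{i\in I_+}\ell_i-t_\Sigma\Big).\tag{2.1}$$
Thus $B_\Sigma(x)$ is the length of the fibre of $\Sigma$ over $x$.

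**Lemma 2.1.** *The functions $t_\Sigma$ and $B_\Sigma$ are realized by ReLU NNs of depth 3 and size at most $C_n$.*

*Proof.* Write $m_I=\max_{i\in I}\ell_i$. Inclusion–exclusion for the minimum gives
$$B_\Sigma=\min_{i\in I_+}m_{I_-\cup\{i\}}-m_{I_-}=\sum_{I\subset I_+}(-1)^{|I|+1}m_{I_-\cup I}.$$
With $I_-$ and $I_+$ interchanged, the same sum equals $\rho(\min_{i\in I_-}\ell_i-m_{I_+})$. This function vanishes, since otherwise some point $(t,x)$ would have only negative barycentric coordinates with respect to $\Sigma$. The resulting relation eliminates $m_{I_-\cup I_+}$. Hence $B_\Sigma$, like $t_\Sigma$, is a linear combination of at most $2^{n+2}$ maxima of at most $n+1$ affine functions. ∎

## 3 ReLU NN emulation of shape functions

### 3.1 Splitting a vertex

Fix a subsimplex $\sigma$ of any dimension and a vertex $p\in V(\sigma)$.

**Definition 3.1.** A point $a\in\mathbb R^n$ is *admissible* for $(\sigma,p)$ if the following hold.

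- (A1) For every element $T\supset\sigma$, we have $\lambda_p^T(a)>0$ and $\lambda_q^T(a)\neq0$ for all $q\in V(T)$.
- (A2) If $\sigma$ is interior, then $\operatorname{conv}(T\cup\{a\})\subset\omega(\sigma)$ for every element $T\supset\sigma$.
- (A3) For every facet $F$ with $\sigma\subset F\subset\partial\Omega$, the set $\operatorname{conv}(F\cup\{a\})$ is disjoint from $\Omega$.

**Lemma 3.2.** *There is $\zeta\in\mathbb R^n$ with $|\zeta|\le h$ such that $a=p+\delta\zeta$ is admissible for all $\delta\in(0,1]$, and*
$$c\le|\nabla\lambda_q^T\cdot\zeta|\le\tfrac12\qquad\text{for all }T\supset\sigma,\ q\in V(T).\tag{3.1}$$
*Here $c>0$ depends only on $\Omega$ and $C_{\mathcal T}$.*

The proof is given in Appendix A.

Let $a$ be admissible. For an element $T\supset\sigma$, write $c_q=\lambda_q^T(a)$ and define
$$\widehat T=\operatorname{conv}\big(\{(1,p),(0,a)\}\cup\{(0,q):q\in V(T)\setminus\{p\}\}\big)\subset\mathbb R\times\mathbb R^n.$$
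Consider the affine functions
$$\mu_*=\frac{\lambda_p^T(x)-t}{c_p},\qquad \mu_q=\lambda_q^T(x)-c_q\mu_*\quad(q\in V(T)).\tag{3.2}$$
Evaluating them at the $n+2$ points shows that $\widehat T$ is a simplex with these barycentric coordinates. The coordinate $\mu_*$ belongs to $(0,a)$, and $\mu_p=t$ belongs to $(1,p)$.

By (A1), $\partial_t\mu_*=-1/c_p$ and $\partial_t\mu_q=c_q/c_p$ are nonzero. So Lemma 2.1 applies to $t_T:=t_{\widehat T}$ and $B_T:=B_{\widehat T}$.

### 3.2 Integration along fibres

Let $\pi(t,x)=x$, and orient $\mathbb R\times\mathbb R^n$ by $dt\wedge dx_1\wedge\dots\wedge dx_n$. Write a polynomial form on this space as $\alpha=dt\wedge\alpha'+\alpha''$, where $\alpha'$ and $\alpha''$ do not contain $dt$. With a polynomial form $P$ such that $\partial_tP=\alpha'$, set
$$J_T\alpha(x):=\int_{\{t:(t,x)\in\widehat T\}}\alpha'(t,x)\,dt=P\big(t_T(x)+B_T(x),x\big)-P\big(t_T(x),x\big).\tag{3.3}$$
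This form is continuous and piecewise polynomial on $\mathbb R^n$, and it vanishes outside $\pi\widehat T=\operatorname{conv}(T\cup\{a\})$. For smooth forms $\psi$ of complementary degree, Fubini's theorem gives
$$\int_{\widehat T}\alpha\wedge\pi^*\psi=\int_{\mathbb R^n}J_T\alpha\wedge\psi.$$

**Lemma 3.3.** *Let $\Theta$ be a polynomial $k$-form in independent variables $(\mu_q)_{q\in V(\sigma)}$ and $\mu_*$. Assume that its pullback to $\{\mu_q=0\}$ vanishes for every $q\in V(\sigma)$. Let $w$ be the form on $\Omega$ obtained by substituting $\mu_q=\lambda_q$ and $\mu_*=0$. Let $\widehat w_T$ be obtained by substituting (3.2). Then*
$$w=z+d\eta\quad\text{in }\Omega,\qquad\text{where}\quad z=\sum_{T\supset\sigma}J_T\,d\widehat w_T,\quad\eta=\sum_{T\supset\sigma}J_T\widehat w_T .$$

*Proof.* Let $\psi$ be a smooth $(n-k)$-form with compact support in $\Omega$. By Stokes' theorem,
$$\sum_{T\supset\sigma}\int_{\partial\widehat T}\widehat w_T\wedge\pi^*\psi=\int_\Omega z\wedge\psi+(-1)^k\int_\Omega\eta\wedge d\psi=\int_\Omega(z+d\eta)\wedge\psi.\tag{3.4}$$
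We evaluate the left side facet by facet.

The facet $\{\mu_*=0\}$ is the graph of $\lambda_p$ over $T$. Since $c_p>0$, the simplex lies below it, so $\pi$ maps it onto $T$ preserving orientation. On this facet $\mu_q=\lambda_q\circ\pi$. Its contribution is therefore $\int_Tw\wedge\psi$.

The facets $\{\mu_q=0\}$ with $q\in V(\sigma)$ contribute zero by assumption.

Now let $q\in V(T)\setminus V(\sigma)$, and let $F\supset\sigma$ be the facet of $T$ opposite to $q$. The facet $\widehat F=\widehat T\cap\{\mu_q=0\}$ projects onto $\operatorname{conv}(F\cup\{a\})$. If $F\subset\partial\Omega$, it contributes zero by (A3).

Otherwise $F=T\cap T'$ for a second element $T'\supset\sigma$, and $\widehat F$ is also a facet of $\widehat{T'}$. The barycentric coordinates of the two simplices agree on $\widehat F$, so $\widehat w_T$ and $\widehat w_{T'}$ have the same pullback to it. Let $q'$ be the vertex of $T'$ outside $F$, so that $\lambda_q^T(q')<0$. Comparing values at the vertices of $T'$ gives
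$$\lambda_p^{T'}=\lambda_p^T-\frac{\lambda_p^T(q')}{\lambda_q^T(q')}\,\lambda_q^T .$$
Evaluating this at $a$ and using (A1), we find that the coordinate $\mu_q$ of $\widehat T$ satisfies
$$\mu_q(0,q')=\lambda_q^T(q')-\frac{c_q}{c_p}\lambda_p^T(q')=\lambda_q^T(q')\,\frac{\lambda_p^{T'}(a)}{\lambda_p^T(a)}<0 .$$
Hence $\widehat T$ and $\widehat{T'}$ lie on opposite sides of $\widehat F$, and the two contributions cancel.

Finally, $w$ vanishes on elements not containing $\sigma$, because some $\lambda_q$ with $q\in V(\sigma)$ vanishes there. The left side of (3.4) thus equals $\int_\Omega w\wedge\psi$. ∎

### 3.3 Lowest order shape functions

Let $V(\sigma)=\{p,q_1,\dots,q_k\}$. Define the CPwL form
$$z_{\sigma,p}=\sum_{T\supset\sigma}B_T\,\gamma_T,\qquad \gamma_T=\bigwedge_{i=1}^k\Big(d\lambda_{q_i}^T-\frac{\lambda_{q_i}^T(a)}{\lambda_p^T(a)}\,d\lambda_p^T\Big).\tag{3.5}$$
Each $\gamma_T$ is a constant form, equal to $1$ if $k=0$.

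**Proposition 3.4.** *For admissible $a$, there is a continuous piecewise quadratic $(k-1)$-form $\eta_{\sigma,p}$ on $\mathbb R^n$ such that, in $\Omega$,*
$$w_{\sigma,p}=z_{\sigma,p}+d\eta_{\sigma,p},\tag{3.6}$$
$$\phi_\sigma=(k+1)z_{\sigma,p}-d\,\kappa_az_{\sigma,p}.\tag{3.7}$$
*If $\sigma$ is interior, then $z_{\sigma,p}$ and $\eta_{\sigma,p}$ vanish outside $\omega(\sigma)$ and on $\partial\Omega$. For $a=p+\delta\zeta$ as in Lemma 3.2, $z_{\sigma,p}\to w_{\sigma,p}$ in $L^2(\Omega)$ as $\delta\to0$.*

*Proof.* By (3.2),
$$d\mu_p\wedge d\mu_{q_1}\wedge\dots\wedge d\mu_{q_k}=dt\wedge\gamma_T.$$
Lemma 3.3 with $\Theta=\mu_p\,d\mu_{q_1}\wedge\dots\wedge d\mu_{q_k}$ therefore gives (3.6). By (3.3), $\eta_{\sigma,p}$ is piecewise quadratic.

Next let $\Theta$ be the expression for $\phi_\sigma$ in (1.2), with $\mu$ in place of $\lambda$. For each $q\in V(\sigma)$, every term contains $\mu_q$ or $d\mu_q$, so Lemma 3.3 applies. We have $d\widehat w_T=(k+1)\,dt\wedge\gamma_T$.

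Let $E$ be the vector field $(t,x-a)$. Since $\mu_q(0,a)=0$, we have $\iota_Ed\mu_q=\mu_q$. Hence
$$\widehat w_T=\iota_E(dt\wedge\gamma_T)=t\gamma_T-dt\wedge\kappa_a\gamma_T .$$
Thus $J_T\widehat w_T=-\kappa_a(B_T\gamma_T)$, which proves (3.7).

The statement on supports follows from (A2). Vanishing on $\partial\Omega$ then follows by continuity on $\mathbb R^n$.

As $\delta\to0$, we have $c_p\to1$ and $c_q\to0$ for $q\ne p$, so $\gamma_T\to d\lambda^T_{q_1}\wedge\dots\wedge d\lambda^T_{q_k}$. The fibre of $\widehat T$ over $x$ is
$$\Big\{t:\ 0\le t\le\lambda_p^T(x),\quad \lambda_q^T(x)\ge\frac{c_q}{c_p}\big(\lambda_p^T(x)-t\big)\text{ for all }q\ne p\Big\}.\tag{3.8}$$
For fixed $x$ and small $\delta$, it equals $[0,\lambda_p(x)]$ if $x\in\operatorname{int}T$, and it is empty if $x\notin T$. Since $0\le B_T\le1$, dominated convergence finishes the proof. ∎

## 4 ReLU NN emulation of finite element spaces. Limits of bounded size NNs

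For a $k$-form $z$ and a $(k-1)$-form $y$, define
$$\mathcal D_k(z,y)=(k+1)z+d(y-\kappa z).$$
This operator does not depend on a partition. For $n=3$ and $k=0,1,2,3$ it reads
$$z,\qquad 2z+\operatorname{grad}(y-x\cdot z),\qquad 3z+\operatorname{curl}(y-z\times x),\qquad 4z+\operatorname{div}(y-zx).$$

**Theorem 4.1.** *Let $0\le k\le n$.*

*(i) If $(z,y)$ is realized by any ReLU NN, then $\mathcal D_k(z,y)\in W^k(\mathcal T')$ for some regular partition $\mathcal T'$ of $\Omega$, and*
$$d\,\mathcal D_k(z,y)=(k+1)\,dz=\mathcal D_{k+1}(0,(k+1)z).$$

*(ii) For every $\mathcal T$ and every $u\in W^k(\mathcal T)$, a ReLU NN of depth 3 and size at most $C_n|\mathcal T|$ realizes a pair $(z,y)$ with $\mathcal D_k(z,y)=u$. Its hidden layers are independent of $u$, and its output layer is linear in $u$. If $u\in W_0^k(\mathcal T)$, then $z$ and $y$ vanish on $\partial\Omega$.*

*Proof.* (i) The forms $z$ and $y-\kappa z$ are Lipschitz on $\overline\Omega$. Hence $\mathcal D_k(z,y)\in H\Lambda^k$, with the stated derivative. Choose $\mathcal T'$ so that the NN is affine on each element. On an element, write $z=z_0+z_1$ with $z_0$ constant and $z_1$ linear. By (1.1),
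$$\mathcal D_k(z,y)=(z_0+dy)+\kappa\,dz,$$
and both $z_0+dy$ and $dz$ are constant there.

(ii) For each $k$-subsimplex $\sigma$, choose a point $a_\sigma$ admissible for $\sigma$ and its first vertex. Let $z_\sigma$ be the corresponding form (3.5). For $u=\sum_\sigma u_\sigma\phi_\sigma$, put
$$z=\sum_\sigma u_\sigma z_\sigma,\qquad y=\sum_\sigma u_\sigma\,\iota_{a_\sigma}z_\sigma .$$
Since $\kappa_a=\kappa-\iota_a$, identity (3.7) gives $\mathcal D_k(z,y)=u$.

Both forms are linear combinations, with constant forms as coefficients, of one function $B_T$ for each pair $\sigma\subset T$. There are $\binom{n+1}{k+1}|\mathcal T|$ such pairs. Lemma 2.1 and Proposition 3.4 give the remaining claims. ∎

In Theorem 4.1 the jumps arise by differentiating the network. In the next result the network output itself is the trial field.

**Theorem 4.2.** *For every $\mathcal T$, $0\le k\le n$ and $\varepsilon>0$, there are linear maps $S$ and $K$ on $X^k(\mathcal T)$ such that*
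$$u=Su+dKu,\qquad dSu=du,\qquad\|u-Su\|\le\varepsilon\|u\|.$$
*The form $Su$ is realized by a ReLU NN of depth 3 and size at most $C_n|\mathcal T|$, whose hidden layers are independent of $u$. The form $Ku$ is continuous and piecewise quadratic. If $u\in X_0^k(\mathcal T)$, then all components of $Su$ and $Ku$ vanish on $\partial\Omega$.*

*Proof.* Use Lemma 3.2 with a common $\delta$ for all pairs $(\sigma,p)$, and set $Sw_{\sigma,p}=z_{\sigma,p}$ and $Kw_{\sigma,p}=\eta_{\sigma,p}$. Proposition 3.4 gives both identities and the boundary values. It also gives convergence on each basis function as $\delta\to0$. Since $X^k(\mathcal T)$ is finite dimensional, the norm bound holds for small $\delta$. The NN uses $(k+1)\binom{n+1}{k+1}|\mathcal T|$ functions $B_T$, whatever the value of $\delta$. ∎

For $k=0$ we have $Su=u$. So CPwL FE functions are emulated exactly with depth 3 and size $C_n|\mathcal T|$, however many elements meet at a vertex.

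Let $\mathcal N_M^k$ be the set of $k$-forms on $\Omega$ realized by ReLU NNs of size at most $M$ and arbitrary depth.

**Corollary 4.3.** *With closures taken in $H\Lambda^k$,*
$$\bigcup_{M\in\mathbb N}\overline{\mathcal N_M^k}=\bigcup_{\mathcal T}X^k(\mathcal T).$$
*Moreover, for every $v\in H\Lambda^k$ and $N\in\mathbb N$,*
$$\inf_{z\in\mathcal N^k_{C_nN}}\|v-z\|_{H\Lambda^k}\le\inf_{|\mathcal T|\le N}\ \inf_{u\in X^k(\mathcal T)}\|v-u\|_{H\Lambda^k}.\tag{4.1}$$

*Proof.* Theorem 4.2 gives the inclusion "$\supset$" and (4.1).

For the converse, note that a NN of size $M$ has at most $M$ neurons with a nonzero incoming weight. Each of their at most $2^M$ activation patterns assigns an affine preactivation to each of them. By induction over the layers, the NN is affine on every ball on which none of the nonconstant ones among these $M2^M$ affine functions vanishes.

Let $z_j\in\mathcal N_M^k$ converge to $u$ in $H\Lambda^k$. Normalize the coefficient vectors of the associated affine functions to length one. Along a subsequence, their number is constant and they converge to nonzero affine functions $g_1,\dots,g_m$. Choose a regular partition $\mathcal T$ such that no $g_i$ vanishes in the interior of an element.

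On a closed ball in the interior of an element, $z_j$ is affine for all large $j$. Hence $u$ is affine on that ball, and by connectedness on the whole element. Since $u\in H\Lambda^k$, we obtain $u\in X^k(\mathcal T)$. ∎

By (4.1), every graph norm approximation rate of first order edge or face elements transfers to ReLU NNs without logarithmic loss. This includes graded and anisotropic partitions.

The following lower bounds apply to both theorems.

**Proposition 4.4.** *Let $k<n$.*

*(i) If $u\in X^k(\mathcal T)$ and $du\neq0$ vanishes near $\partial\Omega$, then no ReLU NN $z$ of depth at most 2 satisfies $dz=du$.*

*(ii) If $dW^k(\mathcal T)\subset d\mathcal N_M^k$, then $M\ge\dim dW^k(\mathcal T)$.*

*Proof.* (i) For depth at most 2, $dz=\beta_0+\sum_i\beta_i\mathbf 1_{H_i}$, with constant forms $\beta_i$ and half-spaces $H_i$ with distinct boundaries. If $\partial H_i$ meets $\Omega$, it contains points of $\Omega$ arbitrarily close to $\partial\Omega$ which lie on no other $\partial H_j$. There $du$ has no jump, so $\beta_i=0$. Thus $du$ is constant on $\Omega$, hence zero, a contradiction.

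(ii) The elementwise integrals of the coefficients determine a member of $dW^k(\mathcal T)$. For $dz$, they are boundary integrals of $z$. They are therefore locally Lipschitz functions of the at most $M$ parameters, once the architecture and the positions of these parameters are fixed. The images of countably many such maps cannot cover a linear space of dimension greater than $M$. ∎

The dimension in (ii) is $|\mathcal T|$ for $k=n-1$. For $k=n-2$ it is the number of facets minus $|\mathcal T|$ minus the Betti number $b_{n-1}(\Omega)$, hence at least $\frac{n-1}2|\mathcal T|-b_{n-1}(\Omega)$. So linear size is necessary for face elements, and for edge elements in $\mathbb R^3$.

## 5 Applications

### 5.1 Maxwell eigenvalues

Let $n=3$, and consider the Galerkin eigenvalue problem
$$(\operatorname{curl}u,\operatorname{curl}v)=\Lambda\,(u,v).$$
Denote by $\Lambda_j$ its eigenvalues on $W_0^1(\mathcal T)$, and by $\widetilde\Lambda_j$ those on $SW_0^1(\mathcal T)$. Both are listed in increasing order with multiplicities, zeros included.

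**Corollary 5.1.** *Let $S$ be as in Theorem 4.2, with $\varepsilon<1$. Then $SW_0^1(\mathcal T)\subset[H_0^1(\Omega)]^3$ is a space of CPwL fields with the same dimension as $W_0^1(\mathcal T)$, and*
$$(1+\varepsilon)^{-2}\Lambda_j\le\widetilde\Lambda_j\le(1-\varepsilon)^{-2}\Lambda_j\qquad\text{for all }j.$$

*Proof.* We have $\operatorname{curl}Su=\operatorname{curl}u$ and $(1-\varepsilon)\|u\|\le\|Su\|\le(1+\varepsilon)\|u\|$. The min–max principle gives the claim. ∎

On shape-regular families with $h\to0$, the positive edge element eigenvalues converge, with multiplicities, to the positive Maxwell eigenvalues [3]. With $\varepsilon=h^2$, the same holds for these continuous piecewise *linear* spaces, also in nonconvex polyhedra. Unlike the spaces in [4, 5], they are subspaces of a Lagrange space on a refined partition.

This is consistent with the failure of density of $H^1$ fields [9], which motivated [18]. That failure concerns a norm which also controls the divergence. If $u$ has a jump, then $\|\operatorname{div}Su\|\to\infty$ as $\varepsilon\to0$.

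### 5.2 A regular decomposition without remainder

The decomposition of Hiptmair and Xu [13] writes an edge element field as the sum of an interpolated nodal field, a gradient and a high frequency remainder. If the nodal field is replaced by a ReLU NN of comparable size, neither the interpolation nor the remainder is needed.

**Theorem 5.2.** *Let $1\le k\le n$. Every $u\in X^k(\mathcal T)$ can be written as $u=z+d\eta$, where $z$ is realized by a ReLU NN of depth 3 and size at most $C_n|\mathcal T|$, the form $\eta$ is piecewise quadratic, and*
$$\|z\|_{H^1}+\|\eta\|_{H\Lambda^{k-1}}\le C\|u\|_{H\Lambda^k}.$$
*The constant $C$ depends only on $\Omega$ and $C_{\mathcal T}$.*

*Proof.* Define $S$ and $K$ as in the proof of Theorem 4.2, with $\delta=1$. The affine functions in (2.1) are $0$, $\lambda_p^T$ and $\lambda_p^T-(c_p/c_q)\lambda_q^T$ for $q\neq p$. By (3.1), their gradients are bounded by $C/h$. Hence
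$$h|\nabla z_{\sigma,p}|+|z_{\sigma,p}|+h^{-1}|\eta_{\sigma,p}|\le Ch^{-k}.$$
These forms are supported within distance $h$ of $p$, so their supports have bounded overlap. For $v=\sum v_{\sigma,p}w_{\sigma,p}$, scaling gives $h^{n-2k}\sum v_{\sigma,p}^2\le C\|v\|^2$. It follows that
$$h\|Sv\|_{H^1}+h^{-1}\|Kv\|\le C\|v\|.\tag{5.1}$$

We use three standard results.

- There is a decomposition $u=\Psi+d\chi$ with $\|\Psi\|_{H^1}+\|\chi\|_{H^1}\le C\|u\|_{H\Lambda^k}$ [10, Section 4].
- There are projections $\Pi$ onto $X^k(\mathcal T)$ and $\Pi'$ onto the conforming piecewise quadratic $(k-1)$-forms, bounded in $L^2$ by $C$, with $\Pi d=d\Pi'$ [1, Section 5].
- The Clément interpolant $\Psi_h$ is CPwL on $\mathcal T$ and satisfies $\|\Psi_h\|_{H^1}+h^{-1}\|\Psi-\Psi_h\|\le C\|\Psi\|_{H^1}$.

Put $v=\Pi(\Psi-\Psi_h)$. Then $\|v\|\le Ch\|u\|_{H\Lambda^k}$ and $u=\Pi u=\Psi_h+v+d\Pi'\chi$. Set
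$$z=\Psi_h+Sv,\qquad\eta=Kv+\Pi'\chi.$$
The estimate follows from (5.1) and $d\eta=u-z$. The components of $\Psi_h$ are NNs of the required depth and size by Theorem 4.2 with $k=0$. ∎

## 6 Extensions and conclusions

### 6.1 Higher order polynomial spaces

For $r\ge1$, let $X_r^k(\mathcal T)$ and $W_r^k(\mathcal T)$ be the conforming spaces with local shape functions $\mathbb P_r\Lambda^k$ and $\mathbb P_{r-1}\Lambda^k+\kappa\mathbb P_{r-1}\Lambda^{k+1}$, respectively. By an *$r$-network* we mean a NN whose three hidden layers have the activations $\rho,\rho,\rho^r$. This is the architecture of [15].

**Theorem 6.1.** *Theorems 4.1 and 4.2 hold for $W_r^k$ and $X_r^k$, with $r$-networks in place of ReLU NNs and with the size bound $C_{n,r}|\mathcal T|$. The operator is*
$$\mathcal D_{k,r}(z,y)=(k+r)z+d(y-\kappa z),$$
*the factor $k+1$ in Theorem 4.1(i) becomes $k+r$, and $Ku$ has degree at most $r+1$.*

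*Proof.* An $r$-network is continuous, and is a polynomial of degree at most $r$ on each element of some partition. If $z_r$ is the homogeneous part of $z$ of degree $r$, then by (1.1), $\mathcal D_{k,r}(z,y)-\kappa\,dz_r$ has degree at most $r-1$. This proves the analogue of Theorem 4.1(i).

By [2], the spaces $W_r^k$ and $X_r^k$ are spanned, respectively, by the forms
$$\lambda^\nu\phi_\tau\quad(|\nu|=r-1),\qquad\lambda^\nu d\lambda_{q_1}\wedge\dots\wedge d\lambda_{q_k}\quad(|\nu|=r),$$
where the vertices occurring in each form are those of a subsimplex $\sigma$. The forms with interior $\sigma$ span the subspaces with vanishing trace. Select bases from these forms which extend bases of those subspaces, and let $w$ be a basis form.

In the first case, take any $p\in V(\sigma)$ and obtain $\Theta$ by replacing $\lambda$ with $\mu$. Then $\iota_E\widehat w_T=0$, and the coefficients of $\widehat w_T$ are homogeneous of degree $r$ about $(0,a)$. Formula (1.1), centred at that point, gives $(k+r)\widehat w_T=\iota_Ed\widehat w_T$. Therefore
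$$(k+r)J_T\widehat w_T=-\kappa_aJ_Td\widehat w_T.$$
Lemma 3.3 now yields $(k+r)w=\mathcal D_{k,r}(z,\iota_az)$.

In the second case, choose $p$ with $\nu_p\ge1$. Replace $\lambda$ with $\mu$, except that a factor $d\lambda_p$ becomes $d(\mu_p+\mu_*)$. Lemma 3.3 applies and gives $w=z+d\eta$. Write $w=\lambda_p^{\nu_p}w'$ on $T$, with $w'$ polynomial. As $\delta\to0$, we have $\mu_p+\mu_*\to\lambda_p^T$ and $\mu_q\to\lambda_q^T$ for $q\ne p$. So $\widehat w_T\to t^{\nu_p}\pi^*w'$ coefficientwise. By (3.8),
$$J_Td\widehat w_T\to\mathbf 1_T\int_0^{\lambda_p}\nu_pt^{\nu_p-1}\,dt\;w'=\mathbf 1_Tw$$
boundedly almost everywhere. Hence $z\to w$ in $L^2(\Omega)$.

In both cases, (3.3) expresses $J_Td\widehat w_T$ as a polynomial of degree at most $r$ in $(x,t_T,B_T)$. Two hidden ReLU layers provide these arguments, by Lemma 2.1. The third layer evaluates the polynomial, because a fixed finite set of $r$-th powers of affine functions spans $\mathbb P_r$, and $s^r=\rho(s)^r+(-1)^r\rho(-s)^r$. There are at most $C_{n,r}|\mathcal T|$ such terms. The boundary values follow from (A2). ∎

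### 6.2 Conclusions

ReLU NNs realize exactly the CPwL FE functions on all partitions. Theorem 4.1 extends this correspondence to the whole de Rham complex, with linear size and with conformity for every choice of weights. Corollary 4.3 identifies the discontinuous first order elements as the graph norm limits of ReLU NNs of bounded size.

These results concern expressivity, and we make no claim about training. In Theorem 4.2 the weights necessarily become unbounded as $\varepsilon\to0$ when $u$ is discontinuous. We have also assumed a Lipschitz boundary, which the emulations in [18] do not require.

## Appendix A. Proof of Lemma 3.2

Let $G$ be the maximum of $|\nabla\lambda_q^T|$ over all $T\in\mathcal T$ and $q\in V(T)$. These numbers are reciprocal heights of elements, so
$$h^{-1}\le|\nabla\lambda_q^T|\le G\le C_{\mathcal T}h^{-1}.$$
We first find a ball $U\subset\{|\zeta|\le1/(2G)\}$ such that $p+\delta\zeta$ satisfies (A2) and (A3) for all $\zeta\in U$ and $\delta\in(0,1]$. Its radius will be at least $c_0h$, where $c_0>0$ depends only on $\Omega$ and $C_{\mathcal T}$.

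**Step 1.** Let $\sigma$ be interior, so that (A3) is void. The function $g=\min_{q\in V(\sigma)}\lambda_q$ vanishes on every element and every boundary facet not containing $\sigma$. In particular it vanishes on $\partial\Omega$. Its extension by zero is $G$-Lipschitz on $\mathbb R^n$, and $\{g>0\}\subset\omega(\sigma)$.

Let $m$ be the barycentre of $\sigma$ and let $|e|<1/((n+1)G)$. For $y\in T\supset\sigma$ and $s\in(0,1]$,
$$g\big((1-s)y+s(m+e)\big)\ge\frac s{n+1}-sG|e|>0 .$$
Hence $\operatorname{conv}(T\cup\{m+e\})\subset\omega(\sigma)$. This convex set contains the segment from $p$ to $m+e$, so every point of that segment satisfies (A2). We may thus take
$$U=\Big\{\frac{m+e-p}{2(Gh+1)}:\ |e|<\frac1{(n+1)G}\Big\}.$$

**Step 2.** Let $\sigma\subset\partial\Omega$, so that (A2) is void. The Lipschitz property gives a unit vector $e_0$ and a number $\theta\in(0,\frac12)$, the latter depending only on $\Omega$, such that
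$$y+se\notin\overline\Omega\quad\text{for }y\in\partial\Omega\text{ near }p,\text{ small }s>0,\text{ and }|e-e_0|<\theta.\tag{A.1}$$
It also gives $C_\Omega\ge1$ such that path distance in $\overline\Omega$ is at most $C_\Omega$ times Euclidean distance. Thus $\lambda_p$ is $C_\Omega G$-Lipschitz on $\overline\Omega$. Take
$$U=\{e/(4C_\Omega G):|e-e_0|<\theta\}.$$

Let $\zeta\in U$ and let $F\supset\sigma$ be a boundary facet. Every $x\in\operatorname{conv}(F\cup\{p+\delta\zeta\})$ has the form $x=y+s\zeta$, with $y\in F$ and $0\le s\le\lambda_p(y)$.

Suppose $x\in\Omega$. Then $s>0$ and $\lambda_p(x)\ge\lambda_p(y)-s/2>0$, so $x$ lies in an element containing $p$. For all $\tau\in(0,1)$, the point
$$p+\tau(x-p)=\big(p+\tau(y-p)\big)+\tau s\zeta$$
therefore lies in $\overline\Omega$, while $p+\tau(y-p)\in F$. For small $\tau$ this contradicts (A.1), which proves (A3).

**Step 3.** By comparing volumes, the number of elements containing $p$ is bounded in terms of $n$ and $C_{\mathcal T}$. Each slab $\{\zeta:|\nabla\lambda_q^T\cdot\zeta|<c\}$, with $T\supset\sigma$ and $q\in V(T)$, has width at most $2ch$. For sufficiently small $c$, depending only on $\Omega$ and $C_{\mathcal T}$, these slabs do not cover $U$.

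Any remaining $\zeta\in U$ satisfies (3.1) and $|\zeta|\le h$. For $a=p+\delta\zeta$, we have $\lambda_p^T(a)\ge\frac12$ and $\lambda_q^T(a)=\delta\,\nabla\lambda_q^T\cdot\zeta\ne0$ for $q\ne p$. This is (A1). ∎
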